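# Nonparametric Estimation of Heterogeneous Treatment Effects with Unknown Smoothness: From Learner-Specific Remainders to All Attainable Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curth and van der Schaar (2021) compare three learners for the conditional average treatment effect (CATE) by bounding the remainder each adds to an oracle error. Minimax rates have since been derived, using estimators tuned to the smoothness of the outcome regressions ($\alpha$), the propensity score ($\beta$) and the effect ($\gamma$). We determine what a single learner can achieve when all three are unknown. First, we give a learner with remainder $n^{-2(\alpha+\beta)/d}$ for any covariate density bounded above and below. This is polynomially smaller than all three earlier remainders, and the resulting bound cannot be improved in order. Second, under a smoothness condition on the density, we give an explicit necessary and sufficient condition for a collection of rate exponents to be attained by one learner. It covers all smoothness levels, pointwise loss and every $L_r$ loss. In particular, choosing between two minimax learners can cost a power of $n$, which we compute exactly.

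## 1 INTRODUCTION

An analyst who wants to estimate heterogeneous treatment effects has many learners to choose from, and their ranking depends on the data-generating process (DGP). Theorem 1 of Curth and van der Schaar (2021) makes this precise for learners based on regression adjustment (RA), propensity weighting (PW) and doubly robust pseudo-outcomes (DR). With $d$ covariates, the squared error of each is bounded by the oracle rate $n^{-2\gamma/(2\gamma+d)}$ plus a remainder:

$$
R^2_{RA}\lesssim n^{-\frac{2\alpha}{2\alpha+d}},\qquad R^2_{PW}\lesssim n^{-\frac{2\beta}{2\beta+d}},\qquad R^2_{DR}\lesssim n^{-\frac{2\alpha}{2\alpha+d}-\frac{2\beta}{2\beta+d}}. \tag{1}
$$

Each bound assigns a rate to every value of $(\alpha,\beta,\gamma)$. We call such an assignment a *profile*, and we ask which profiles belong to some learner. Minimax theory does not answer this, because it allows a different learner for each value of $(\alpha,\beta,\gamma)$.

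**Contributions** We make three contributions. First, we construct a learner that uses none of the smoothness indices and has remainder $n^{-2(\alpha+\beta)/d}$, and we show that its bound is unimprovable up to constants (Theorem 1).

Second, and mainly, we characterize all attainable profiles, up to logarithmic factors, for pointwise loss and all $L_r$ losses (Theorem 2). The minimax rate depends on the nuisance functions only through $\alpha+\beta$. The attainable profiles also depend on how this sum is divided, and attaining them involves testing the rougher nuisance function at many resolutions.

Third, we find in closed form the best profile among learners that attain the oracle exponent wherever this is possible (Corollary 1).

### 1.1 Related Work

The DR bound in (1) is due to Kennedy (2023). In a closely related model, his lp-R-learner has a remainder of the same polynomial order as in our Theorem 1, with tuning that uses the smoothness.

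Kennedy et al. (2024) derived the pointwise minimax rate under conditions on the covariate density. Hou and Li (2026) proved the corresponding lower bound for uniform covariates, and found the minimax exponent for densities that are only bounded above and below. Liu and Neykov (2026) treated $L_2$ and $L_\infty$ losses. These three papers are closest to ours, and their rate-optimal estimators are tuned to known smoothness. The case of Theorem 2 with a single smoothness triple recovers the exponent of Kennedy et al. (2024), which we do not claim as new. Kim (2026) studies adaptation to the structure of the effect for kernel methods.

In ordinary regression, pointwise adaptation costs a logarithm (Lepski, 1990; Brown and Low, 1996). Cai and Wang (2008) give an adaptive bound similar in form to Theorem 1 for variance functions under a fixed design. Cai and Low (2005) describe adaptation for linear functionals through pairs of classes. Kotekal and Kundu (2023) find a cost beyond logarithmic in heteroskedasticity testing.

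We borrow several tools. Local contrasts that cancel polynomials come from difference-based estimation (Yatchew, 1997) and were used for CATE by Hou and Li (2026). Second-order projection statistics and sign mixtures follow Robins et al. (2008, 2009) and Kennedy et al. (2024). Selection by pairwise tests goes back to Le Cam and to Birgé (1983).

## 2 PROBLEM DEFINITION

We observe $n$ independent copies of $(Y,X,W)$, with $X\in[0,1]^d$ and $W\in\{0,1\}$. Let $f$ be the density of $X$, and put

$$\pi(x)=\mathbb P(W=1\mid X=x),\qquad \mu_w(x)=\mathbb E[Y\mid X=x,W=w].$$

The target is $\tau=\mu_1-\mu_0$, which is the CATE under consistency, unconfoundedness and overlap.

Fix $L\ge1$, $\omega\in(0,1/2)$ and arbitrary $0<\underline s<\overline s<\infty$. A function belongs to $H^s$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Smoothness triples $\theta=(\alpha,\beta,\gamma)$ range over

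$$\Theta_0=\{\theta\in[\underline s,\overline s]^3:\alpha\le\gamma\}.$$

The restriction $\alpha\le\gamma$ reflects that a difference of $\alpha$-smooth functions is $\alpha$-smooth. Writing $S=\alpha+\beta$, the oracle and minimax exponents are

$$
\rho_0(\gamma)=\frac{\gamma}{2\gamma+d},\qquad \rho^*(\theta)=\min\Big\{\rho_0(\gamma),\ \frac{2}{2+d/S+d/\gamma}\Big\}.
$$

They agree exactly when $S\ge d\rho_0(\gamma)$.

**Assumption 1** [The model $\mathcal P(\theta)$]. We have $\mu_0,\mu_1\in H^\alpha$, $\pi\in H^\beta$, $\tau\in H^\gamma$, $\omega\le\pi\le1-\omega$ and $1/L\le f\le L$. The noise $\xi=Y-\mu_W(X)$ satisfies $\mathbb E[e^{t\xi}\mid X,W]\le e^{L^2t^2/2}$ for all $t$.

**Assumption 2** [The submodel $\mathcal P^{\rm sm}(\theta)$]. In addition, $f\in H^{d\rho_0(\gamma)}$.

The density is unknown in both models. The smoothness in Assumption 2 is less than $\min\{\gamma,d/2\}$.

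Learners may depend on $(d,L,\omega,\underline s,\overline s)$. Unless stated otherwise, constants $c,C$ and those hidden in $\lesssim$ depend only on these quantities, and $n$ is sufficiently large.

## 3 TWO LEARNERS FOR UNKNOWN SMOOTHNESS

Let $\delta_j=2^{-j}$, and let $J$ be the smallest integer with $\delta_J\le n^{-1/d}$. We call the dyadic cubes of side $\delta_J$ *cells*. Put $\ell=\lceil\overline s\rceil$.

(1) The **contrast learner** removes the nuisance functions by local differencing. Draw $N\sim\mathrm{Poisson}(n/2)$ and keep the first $N$ observations, returning $0$ if $N>n$.

In each cell $Q$ with at least $m=\binom{2\ell+d}{d}+1$ observations, take the first $m$. Using only their covariates, choose a unit vector $\kappa\in\mathbb R^m$ such that $\sum_i\kappa_iq(X_i)=0$ for every polynomial $q$ of degree at most $2\ell$. Such a vector exists by counting dimensions. For any variable $U$, write $[U]_Q=\sum_i\kappa_iU_i$. In the remaining cells set $[U]_Q=0$.

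For each $j\ge0$ with $n\delta_j^d\ge(\log n)^2$, let $B_j$ be the dyadic cube of side $\delta_j$ containing $x$, and compute

$$
\hat q_j\in\arg\min_{\deg q\le\ell}\ \sum_{Q\subset B_j}[Y-Wq(X)]_Q^2 .
$$

Put $z_j=\{\log n/(n\delta_j^d)\}^{1/2}$. Following Lepski (1990), let $\hat\jmath$ be the smallest $j$ such that $|\hat q_j(x)-\hat q_k(x)|\le4C_0z_k$ for all $k\ge j$, where $C_0$ is a large constant. The output $\hat\tau_C(x)$ is $\hat q_{\hat\jmath}(x)$ clipped to $[-L,L]$.

(2) The **tournament learner** takes a desired profile as input. On half of the data, it fits a pilot estimate for each smoothness triple in a fine grid. When two pilots differ enough on a large enough region, a test on the other half eliminates one of them. The learner returns the surviving pilot with the fastest desired rate. Section B.3 gives the full definition.

## 4 THEORETICAL ANALYSES

All proofs are in the supplement.

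**A Sharp Remainder** We begin with the pointwise error considered in (1).

**Theorem 1** [Remainder with unknown smoothness].

*(1) For all $x\in[0,1]^d$, $\theta\in\Theta_0$ and laws in $\mathcal P(\theta)$,*

$$
\mathbb E(\hat\tau_C(x)-\tau(x))^2\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2\gamma}{2\gamma+d}}+n^{-\frac{2(\alpha+\beta)}{d}}. \tag{2}
$$

*If $\gamma$ is known, a deterministic choice of $j$ removes the logarithm.*

*(2) Let any learner satisfy (2) at a point $x$, with some constant, over all of $\Theta_0$. Fix $(\alpha,\beta)$ with $\alpha+\beta<d\rho_0(\overline s)$. If, for this pair and uniformly in $\gamma\in[\alpha,\overline s]$, the last term of (2) can be replaced by $R_n$, then $\liminf_n n^{2(\alpha+\beta)/d}R_n>0$.*

Since $s/d>s/(2s+d)$, the remainder in (2) is polynomially smaller than each remainder in (1), at every smoothness level. The logarithm is the usual price of pointwise adaptation. For the pairs excluded from part (2), the remainder is dominated by the oracle term. If $\mu_0$ and $\mu_1$ have different indices $\alpha_0,\alpha_1$, part (1) holds with $\alpha=\max_w\alpha_w$.

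**All Attainable Profiles** A learner may do better than (2) on some models by doing worse on others. We now describe every such trade-off.

The loss is either $\|\hat\tau-\tau\|_r^2$ for some $r\in[1,\infty]$, or the squared error at a fixed point. For the latter, set $r=\infty$ in all formulas. Given any $\Theta\subset\Theta_0$, a profile $\rho:\Theta\to[0,\infty)$ is *attainable* if a single learner has worst-case risk at most $n^{-2\rho(\theta)+o(1)}$ over $\mathcal P^{\rm sm}(\theta)$ for each $\theta\in\Theta$.

For an ordered pair $\theta=(\alpha,\beta,\gamma)$, $\theta'=(\alpha',\beta',\gamma')$, put

$$s_-=\min\{\alpha',\beta'\},\qquad s_+=\max\{\alpha',\beta'\}.$$

Consider the nuisance function that is rougher under $\theta'$, and take its smoothness under $\theta$. This is $\alpha$ if $\alpha'\le\beta'$, and $\beta$ otherwise. Let $\tilde s$ be this number clipped to $[s_-,s_+]$, and define

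$$
\lambda(\theta,\theta')=\max\Big\{2+\frac{d}{\tilde s+s_+},\ \frac{d+4s_-}{s_-+s_+}\Big\},\qquad
\chi_r(\theta,\theta')=\frac{2(\gamma+d/r)}{\gamma\,\lambda(\theta,\theta')+d}.
$$

**Theorem 2** [Attainable profiles]. *A profile $\rho$ on $\Theta$ is attainable if and only if, for all $\theta,\theta'\in\Theta$,*

$$
\rho(\theta)\le\rho^*(\theta)\qquad\text{and}\qquad\min\{\rho(\theta),\rho(\theta')\}\le\chi_r(\theta,\theta'). \tag{3}
$$

*When (3) holds, the tournament learner has risk at most $C(\log n)^6n^{-2\rho(\theta)}$, uniformly over $\theta\in\Theta$ and $\mathcal P^{\rm sm}(\theta)$. Condition (3) is necessary even when $X$ is known to be uniform and $Y$ is binary.*

The second condition arises because a bump in the treatment effect can be imitated by correlated oscillations of the nuisance functions. Write $S'=\alpha'+\beta'$. Since $4s_-\le2S'$,

$$
\lambda(\theta,\theta')\le2+d/S',\quad\text{with equality if }\tilde s=s_-. \tag{4}
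$$

By (4), the second condition follows from the first unless $\gamma<\gamma'$ and $S>S'$. Hence knowing either $\gamma$ or $\alpha+\beta$ suffices to attain $\rho^*$. A conflict requires one model with the simpler effect and another with the simpler nuisance functions.

**The Best Remainder for Each Loss** It is natural to demand the oracle exponent on every model where it can be attained. Let $t_r(S)$ be the positive root of $(d/S)t^2=(1-4/r)t+2/r$, that is,

$$
t_r(S)=\frac{S}{2d}\Big\{1-\frac4r+\sqrt{\Big(1-\frac4r\Big)^2+\frac{8d}{rS}}\Big\}.
$$

**Corollary 1.** *Among attainable profiles on $\Theta_0$ that equal $\rho_0(\gamma)$ whenever $\alpha+\beta\ge d\rho_0(\gamma)$, there is a pointwise largest one. It is*

$$\rho(\theta)=\min\{\rho^*(\theta),\ t_r(\alpha+\beta)\}.$$

For pointwise loss, $t_\infty(S)=S/d$, and this profile reduces to $\min\{\rho_0(\gamma),S/d\}$. The contrast learner attains it without Assumption 2.

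## 5 EXAMPLES

Take $d=8$ and $\theta=(2,2,2)$. Then $\rho^*(\theta)=1/6$, which a plug-in learner attains. We pair $\theta$ with each of two models $\theta'$ having the same minimax exponent. The last two columns give the best exponent attainable on both models at once.

| $\theta'$ | DR bound at $\theta'$ | $\rho^*(\theta')$ | $\lambda(\theta,\theta')$ | Both, pointwise | Both, $L_r$ |
|---|---|---|---|---|---|
| $(\frac12,\frac12,4)$ | $1/9$ | $1/6$ | $10$ | $1/7$ | $\min\{\frac16,\frac17(1+\frac4r)\}$ |
| $(\frac14,\frac34,4)$ | $35/323$ | $1/6$ | $9$ | $2/13$ | $\min\{\frac16,\frac2{13}(1+\frac4r)\}$ |

In the first row, each model has a learner with pointwise squared error $n^{-1/3}$, up to logarithms. Every rule for selecting or combining them has worst-case error of order at least $n^{-2/7}$ on one of the two models.

The two rows share the same $\alpha'+\beta'$ and $\gamma'$. The cost is smaller in the second, because the large oscillations of the outcome regressions help reveal which model holds.

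## 6 CONCLUSION

We replaced the three remainders in (1) by a sharp one that needs no knowledge of smoothness, and determined all rate profiles available to a single learner. For pointwise loss and large $r$, prior knowledge of the DGP can be worth a power of the sample size.

Our learners use polynomial structure, so they are not model-agnostic. The logarithms in Theorem 2 are not optimized. Without Assumption 2, condition (3) remains necessary but is not always sufficient, since rough densities can slow the minimax rate itself (Hou and Li, 2026). We leave the characterization in that model open.

# SUPPLEMENTARY MATERIALS

## A AUXILIARY RESULTS

### A.1 Polynomial Approximation

By Taylor's theorem, for $g\in H^s$ with $s\le\overline s$ and any cube $Q\subset[0,1]^d$ of side $\delta$,

$$
\inf_{\deg q\le\ell}\ \sup_Q|g-q|\lesssim\delta^s. \tag{5}
$$

**Lemma 1.** *There is an integer $j_c=j_c(d,\ell)$ with the following property. Let $Q$ be a dyadic cube of side $\delta$, and let $M=\sup_Q|\Delta|>0$. If $\Delta$ is within $M/8$ of a polynomial of degree at most $\ell$ on $Q$, then on some dyadic subcube of side $2^{-j_c}\delta$ it has constant sign and $|\Delta|\ge M/4$.*

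*Proof.* The polynomial $q$ has $\sup_Q|q|\ge7M/8$. By equivalence of norms, its gradient is at most $C\sup_Q|q|/\delta$. On a small enough subcube whose closure contains a maximizer of $|q|$, it therefore has constant sign and $|q|\ge7M/16$. Subtract $M/8$. ∎

### A.2 A Pair of Mixtures

Fix a smooth $\varphi\ge0$, compactly supported in $(-1,1)^d$, with $\sum_{k\in\mathbb Z^d}\varphi(\cdot-k)^2=1$. Then $\varphi(0)=1$. For a point $x_0$, scales $0<\delta\le h\le1$ and independent uniform signs $\varsigma_k$, put

$$
g(x)=\varphi\Big(\frac{x-x_0}{h}\Big),\qquad Z(x)=g(x)\sum_k\varsigma_k\,\varphi(x/\delta-k).
$$

Then $\mathbb EZ(x)=0$ and $\mathbb EZ(x)^2=g(x)^2$. Derivatives of order $k$ of $Z$ and $g^2$ are $O(\delta^{-k})$ and $O(h^{-k})$, respectively. Thus $\delta^sZ$ and $h^sg^2$ have bounded Hölder norms of every order up to $s$, uniformly in the signs and in $s\le\overline s$.

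Let $P_{a,b,\tau}$ be the law with $X$ uniform, $Y\in\{-1,1\}$ and

$$\pi=(1+bZ)/2,\qquad\mu_w=aZ+(w-\tfrac12)\tau.$$

**Lemma 2.** *Let $a,b\ge0$ and $n\delta^d$ be at most a small constant. Choose*

$$(a_0,b_0)\in\{(0,0),(a,0),(0,b)\},\qquad(\tau_0,\tau_1)\in\{(2abg^2,0),(0,-2abg^2)\}.$$

*Let $\mathbb P_0$ and $\mathbb P_1$ be the averages over the signs of $P_{a_0,b_0,\tau_0}^{\otimes n}$ and $P_{a,b,\tau_1}^{\otimes n}$. Then*

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim n^2h^d\delta^dD^2,\qquad D=ab+(a-a_0)^2+(b-b_0)^2 .
$$

*Proof.* Condition on the covariates, whose law is common to both mixtures. Observations outside $x_0+[-h,h]^d$ do not contribute. Join two of the others if their sup-distance is at most $2\delta$. Distinct connected components involve disjoint sets of signs, so both conditional laws factor over components.

Write $A_i=2W_i-1$. A component of size $k$ has conditional probability mass function $4^{-k}F$, where

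$$
F(a,b,\tau)=\mathbb E_\varsigma\prod_{i=1}^k\{1+A_ibZ(X_i)\}\{1+Y_i(aZ(X_i)+A_i\tau(X_i)/2)\}.
$$

For $k=1$, this equals $1+AY(abg^2+\tau/2)$. Since $a_0b_0=0$ and $\tau_0-\tau_1=2abg^2$, the two mixtures agree on singletons.

For $k\ge2$, replacing $\tau_0$ or $\tau_1$ by zero changes $F$ by at most $C^kab$. The function $F(a,b,0)$ is a polynomial in $(a,b)$ whose absolute coefficients sum to at most $C^k$. By symmetry of the signs, all its monomials have even total degree. Hence each monomial in $F(a,b,0)-F(a,0,0)$ is divisible by $ab$ or $b^2$, and symmetrically for $F(a,b,0)-F(0,b,0)$. Each monomial in $F(a,b,0)-F(0,0,0)$ is divisible by $a^2$, $ab$ or $b^2$.

In all cases the two values of $F$ differ by at most $C^kD$. Every factor in the product is at least $1/2$, so $F\ge4^{-k}$. The component's $\chi^2$ divergence, and hence its KL divergence, is therefore at most $C^kD^2$.

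A component contains a spanning tree. By Cayley's formula, the expected number of components of size $k$ is at most

$$
\binom nk k^{k-2}(2h)^d(4\delta)^{d(k-1)}\le C^knh^d(n\delta^d)^{k-1}.
$$

Multiply the two bounds and sum the geometric series over $k\ge2$. ∎

### A.3 Second-Order Statistics

Let $R$ be a union of cells with volume $\nu$. Write $\langle g,g'\rangle=\nu^{-1}\int_Rgg'$, with norm $\|\cdot\|_R$.

For $j\ge J$, let $\Pi_j$ be the orthogonal projection in $L_2(R)$ onto piecewise polynomials of degree at most $3\ell$ on dyadic cubes of side $\delta_j$. Let $\Pi_j(x,x')$ be its kernel with respect to Lebesgue measure, extended by zero outside $R\times R$. Put

$$\Pi_j^\perp=I-\Pi_j,\qquad D_j=\Pi_{j+1}-\Pi_j,\qquad\sigma(\delta)=(n^2\nu\delta^d)^{-1/2}.$$

Under Assumption 2, (5) gives a function $\bar f$, polynomial of degree at most $\ell$ on each cell, with $\|f-\bar f\|_\infty\lesssim n^{-\rho_0(\gamma)}$. For any polynomial $q$ of degree at most $\ell$ with $\sup_R|q|\lesssim1$, (5) also gives

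$$
\|\Pi_j^\perp(\bar fq\pi)\|_R\lesssim\delta_j^\beta,\qquad\|\Pi_j^\perp(\bar f\mu_0)\|_R\lesssim\delta_j^\alpha. \tag{6}
$$

The same bounds hold with $D_j$ in place of $\Pi_j^\perp$.

Let $U,V$ be functions of one observation, with bounded conditional second moments and conditional means $u,v$ given $X$. Divide half of the sample into $\lceil C\log n\rceil$ groups of size $N\asymp n/\log n$. Let $\hat I_j(U,V)$ be the median over groups of

$$
\frac1{\nu N(N-1)}\sum_{i\ne k}U_i\,\Pi_j(X_i,X_k)\,V_k .
$$

Define

$$\hat\Gamma_j(U,V)=\hat I_j(UV,1)-\hat I_j(U,V),\qquad\hat E_j(U)=\hat I_{j+1}(U,U)-\hat I_j(U,U),$$

where $U$ is bounded whenever we use $\hat\Gamma_j$. Their targets are

$$
\Gamma_j(U,V)=\langle\bar f^2,\mathrm{Cov}(U,V\mid X)\rangle+\langle\Pi_j^\perp(\bar fu),\Pi_j^\perp(\bar fv)\rangle,\qquad E_j(U)=\|D_j(\bar fu)\|_R^2. \tag{7}
$$

**Lemma 3.** *With probability at least $1-n^{-4}$, each of $\hat\Gamma_j(U,V)$ and $\hat E_j(U)$ is within $C\{\sigma(\delta_j)\log n+n^{-\rho_0(\gamma)}\}$ of its target.*

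*Proof.* The statistic in one group has mean

$$\langle fu,\Pi_j(fv)\rangle=\langle\bar fu,\Pi_j(\bar fv)\rangle+O(n^{-\rho_0(\gamma)}).$$

Since $\Pi_j$ is a contraction, the first-order Hoeffding projections have second moment $O(1/\nu)$. Since $\iint\Pi_j(x,x')^2=\operatorname{rank}\Pi_j\lesssim\nu\delta_j^{-d}$, the kernel of the statistic has second moment $O(1/(\nu\delta_j^d))$. Using $n\delta_j^d\le1$, the variance is at most

$$\frac{C}{N\nu}+\frac{C}{N^2\nu\delta_j^d}\lesssim\sigma(\delta_j)^2(\log n)^2.$$

Chebyshev's inequality within groups and Hoeffding's inequality across groups control the median. The identities in (7) follow from $\Pi_j\bar f=\bar f$ and the nesting of the projections. ∎

We choose the resolution as follows. Suppose that

$$n^{-\rho^*(\theta)}\le\eta\le1,\qquad\nu\ge\eta^{d/\gamma}. \tag{8}$$

Define $\delta_*$ by $\sigma(\delta_*)=\eta$, and let $j_0$ be the smallest $j$ with $\delta_j\le\delta_*$. The definition of $\rho^*$ gives $n\nu\eta^2\ge1$ and $n^2\nu\eta^{2+d/S}\ge1$. Therefore

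$$
j_0\ge J,\qquad\delta_{j_0}^{S}\le\eta,\qquad n^{-\rho_0(\gamma)}\le\eta\le\sigma(\delta_{j_0})\le2^{d/2}\eta. \tag{9}
$$

## B PROOFS

### B.1 Proof of Theorem 1

**Part (1).** The event $N>n$ has exponentially small probability and the output is bounded. We may therefore work with the full Poisson sample, in which cells are independent. Each cell contains at least $m$ observations with probability at least $c$.

Fix $j$ and write $h=\delta_j$. The cube $B_j$ contains $M\asymp nh^d$ cells. Let $e=(e_k)$ be an orthonormal basis of the polynomials of degree at most $\ell$ for the uniform probability on $B_j$. These functions are bounded on $B_j$ by a constant. The least squares Gram matrix is

$$\hat G=M^{-1}\sum_Q[We(X)]_Q[We(X)]_Q^\top.$$

For a polynomial $q$ of unit norm and a cell with at least $m$ observations, conditioning on the covariates gives

$$
\mathbb E\big([Wq]_Q^2\mid X\big)\ge\sum_i\kappa_i^2\pi(X_i)(1-\pi(X_i))q(X_i)^2\ge\omega(1-\omega)\inf_Qq^2 .
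$$

Also $M^{-1}\sum_Q\inf_Qq^2\ge1-C\delta_J/h\ge1/2$. Hence $\mathbb E\hat G\succeq cI$. The summands are bounded and $M\ge(\log n)^2$, so Hoeffding's inequality gives $\hat G\succeq cI/2$ with probability at least $1-n^{-3}$.

Now let $q$ approximate $\tau$ on $B_j$ as in (5). The coefficient vector of $\hat q_j-q$ is

$$
\hat G^{-1}M^{-1}\sum_Q[We]_Q\,[\mu_0+W(\tau-q)+\xi]_Q .
$$

Given the covariates, a summand has mean $[\pi e]_Q[\mu_0]_Q+O(h^\gamma)$. The contrasts cancel polynomials of degree at most $2\ell$, so (5) gives $|[\pi e_k]_Q|\lesssim\delta_J^\beta$ and $|[\mu_0]_Q|\lesssim\delta_J^\alpha$.

The summands are independent and uniformly sub-Gaussian. With probability at least $1-n^{-2}$, simultaneously for all $j$,

$$
|\hat q_j(x)-\tau(x)|\le C_0(\delta_j^\gamma+n^{-S/d}+z_j). \tag{10}
$$

This fixes $C_0$.

Let $j^*$ be the smallest $j$ with $\delta_j^\gamma+n^{-S/d}\le z_j$. It exists because $z_j\asymp(\log n)^{-1/2}$ at the largest allowed $j$. By (10), the error of $\hat q_k(x)$ is at most $2C_0z_k$ for $k\ge j^*$. Thus $\hat\jmath\le j^*$ and

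$$|\hat q_{\hat\jmath}(x)-\tau(x)|\le6C_0z_{j^*}.$$

Either $j^*=0$, or its defining inequality fails at $j^*-1$. In both cases $z_{j^*}\lesssim(\log n/n)^{\rho_0(\gamma)}+n^{-S/d}$, which proves (2).

For known $\gamma$, take $h\asymp n^{-1/(2\gamma+d)}$ and use the variance bound $C/M$ in place of the tail bound. For unequal indices, note that also $[\mu_0]_Q=[\mu_1]_Q-[\tau]_Q=O(\delta_J^{\alpha_1}+h^\gamma)$.

**Part (2).** Here constants may also depend on the learner and on $(\alpha,\beta)$. Take $c$ small, and let $K_0$ and $\zeta$ be constants chosen below. Put

$$\delta=(\zeta/n)^{1/d},\qquad\epsilon=\delta^S,\qquad a=c\delta^\alpha,\qquad b=c\delta^\beta.$$

Define $\gamma_n$ by $(\log n/n)^{\rho_0(\gamma_n)}=\epsilon/K_0$. Then $\gamma_n\to Sd/(d-2S)\in(S,\overline s)$. Put $h=\epsilon^{1/\gamma_n}\ge\delta$.

Apply Lemma 2 at $x_0=x$, with $\tau_0=0$ and with $(a_0,b_0)$ retaining the larger of $a,b$. Then $D\le2c^2\epsilon$. Since $nh^d\epsilon^2=K_0^{1/\rho_0(\gamma_n)}\log n$,

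$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\zeta K_0^{2d/S}\log n .$$

The laws mixed in $\mathbb P_1$ belong to $\mathcal P(\alpha,\beta,\gamma_n)$. Those mixed in $\mathbb P_0$ belong to $\mathcal P(\alpha,\overline s,\overline s)$ or $\mathcal P(\overline s,\beta,\overline s)$.

Let $\mathcal E=\{\hat\tau(x)\le-c^2\epsilon\}$ and $v=\rho_0(\overline s)-S/d>0$. By (2) and Markov's inequality, $\mathbb P_0(\mathcal E)\le n^{-v}$ for large $n$. Data processing gives

$$
\mathbb P_1(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{v\log n}\le\frac12,
$$

provided $\zeta$ is small in terms of $K_0$.

Since $\tau_1(x)=-2c^2\epsilon$, the risk under $\mathbb P_1$ is at least $c^4\epsilon^2/2$. By hypothesis it is at most $C(\epsilon^2/K_0^2+R_n)$. Choosing $K_0$ large and then $\zeta$ small gives $R_n\gtrsim\epsilon^2\asymp n^{-2S/d}$. ∎

### B.2 Proof of Theorem 2: Necessity

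We use the standard two-point inequality. If the effect equals $\tau_i$ throughout the mixture $\mathbb P_i$, then for any seminorm

$$
\mathbb E_0\|\hat\tau-\tau_0\|+\mathbb E_1\|\hat\tau-\tau_1\|\ge\|\tau_0-\tau_1\|\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}. \tag{11}
$$

**Step 1: pairs with $\chi_\infty(\theta,\theta')<\rho_0(\gamma)$.** Write $\lambda=\lambda(\theta,\theta')$, $\epsilon=n^{-\chi_\infty}$ and $h=\epsilon^{1/\gamma}$, so that $n^2h^d\epsilon^\lambda=1$. Assume $\alpha'\le\beta'$; otherwise exchange the roles of $a$ and $b$. We use Lemma 2 with $b_0=0$, $(\tau_0,\tau_1)=(2abg^2,0)$ and a small constant $c$.

*Case 1: $\lambda=2+d/(\tilde s+s_+)$.* Take

$$\delta=\epsilon^{1/(\tilde s+s_+)},\qquad a=c\delta^{\tilde s},\qquad b=c\delta^{s_+}.$$

If $\tilde s<s_+$, then $\alpha\le\tilde s$, and we set $a_0=a$. Otherwise $a=b$, and we set $a_0=0$. Either way $D\le3c^2\bar D$, with $\bar D=\epsilon$.

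*Case 2: $\lambda=(d+4s_-)/(s_-+s_+)$.* Take

$$\delta=\epsilon^{1/(s_-+s_+)},\qquad a=c\delta^{s_-},\qquad b=c\delta^{s_+},\qquad a_0=0.$$

Then $D\le3c^2\bar D$, with $\bar D=\delta^{2s_-}\ge\epsilon$.

In both cases $ab=c^2\epsilon$ and $n^2h^d\delta^d\bar D^2=1$. Since $\chi_\infty<\rho_0(\gamma)$, we have $nh^d\epsilon^2\to\infty$. Hence $n\delta^d\to0$ and $\delta\le h$. Lemma 2 and Pinsker's inequality give $\mathrm{TV}\le1/2$ for small $c$.

The laws mixed in $\mathbb P_0$ belong to $\mathcal P^{\rm sm}(\theta)$, because $a_0\le c\delta^\alpha$, $\tau_0=2c^2h^\gamma g^2$ and $\alpha\le\gamma$. Those mixed in $\mathbb P_1$ belong to $\mathcal P^{\rm sm}(\theta')$.

The effects differ by $2c^2\epsilon$ at $x_0$, and by order $\epsilon h^{d/r}=n^{-\chi_r}$ in $L_r$. By (11), the risk is at least of order $n^{-2\chi_r}$ on one of the two models. This proves the second condition in (3) for these pairs.

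**Step 2: the condition $\rho\le\rho^*$.** Put $\epsilon=n^{-\rho^*(\theta)}$ and $h=\epsilon^{1/\gamma}$. At any $x_0$, there are two mixtures over $\mathcal P^{\rm sm}(\theta)$ with KL divergence at most $1/2$ whose effects differ by a fixed multiple of $\epsilon g^2$:

- If $\rho^*(\theta)<\rho_0(\gamma)$, then $\rho^*(\theta)=\chi_\infty(\theta,\theta)$ by (4). Use Step 1 with $\theta'=\theta$.
- Otherwise, use $P_{0,0,0}$ and $P_{0,0,c\epsilon g^2}$. Their $n$-fold divergence is $O(c^2nh^d\epsilon^2)=O(c^2)$.

Inequality (11) now settles pointwise loss.

For $L_r$ loss we use Assouad's argument. Place copies of the construction, with independent signs, in order $h^{-d}$ disjoint cubes of side $2h$. Choose either version in each cube. The derivative bounds are unchanged, so all resulting laws belong to the model.

Given the covariates, different cubes are independent. Changing the version in one cube thus has the single-cube divergence. Apply (11) to the $L_1$ norm on each cube, average over the choices in the other cubes, and sum. The average of $\mathbb E\|\hat\tau-\tau\|_1$ is then at least $c\epsilon$. Since $\|\cdot\|_r\ge\|\cdot\|_1$, we obtain $\rho\le\rho^*$.

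**Step 3: the remaining pairs.** If $\chi_\infty(\theta,\theta')\ge\rho_0(\gamma)$, Step 2 gives $\rho(\theta)\le\rho_0(\gamma)\le\chi_r(\theta,\theta')$. ∎

### B.3 Proof of Theorem 2: Sufficiency

Partition $\Theta$ into $O((\log n)^3)$ sets $\Theta_i$ of diameter at most $1/\log n$. Choose $\theta_i\in\Theta_i$ with $\rho(\theta_i)\ge\sup_{\Theta_i}\rho-1/\log n$, and let $\mathcal M_i=\bigcup_{\theta\in\Theta_i}\mathcal P^{\rm sm}(\theta)$.

All scales below lie in $[n^{-C},1]$. At such scales, changing an exponent by $O(1/\log n)$ changes a bound by a constant factor. So (5), (6) and Lemma 3 hold on $\mathcal M_i$ with the indices $\theta_i$. It suffices to attain the exponent $\rho(\theta_i)$ on each $\mathcal M_i$.

**Step 1: pilots.** Fix $\theta=\theta_i$ and put $\eta=n^{-\rho^*(\theta)}$. Partition $[0,1]^d$ into dyadic cubes $R$ with side in $[\eta^{1/\gamma},2\eta^{1/\gamma})$. There are at most $n$ of them. Each is a union of cells and satisfies (8).

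On each $R$, take an orthonormal basis $(e_k)$ of the polynomials of degree at most $\ell$. Using the first half of the sample, solve

$$
\sum_l\hat\Gamma_{j_0}(We_k,We_l)\,\hat\vartheta_l=\hat\Gamma_{j_0}(We_k,Y)\quad\text{for all }k,
$$

setting $\hat\vartheta=0$ if the system is singular.

Suppose the true law lies in $\mathcal M_i$. By Lemma 3 and (9), with probability $1-O(n^{-3})$ all entries of all these systems are within $C\eta\log n$ of their targets. By (7), the target matrix is the sum of $(\langle\bar f^2\pi(1-\pi)e_k,e_l\rangle)_{kl}\succeq cI$ and a positive semidefinite matrix.

Let $q$ be a polynomial within $C\eta$ of $\tau$ on $R$. Its coefficients are bounded, and

$$\mathbb E[Y-Wq\mid X]=\mu_0+\pi(\tau-q),\qquad\mathrm{Cov}(W,Y-Wq\mid X)=\pi(1-\pi)(\tau-q).$$

By (6), (7) and (9), $|\Gamma_{j_0}(We_k,Y-Wq)|\lesssim\eta+\delta_{j_0}^S\lesssim\eta$. Hence $\sum_l\hat\vartheta_le_l$ is within $C\eta\log n$ of $\tau$ on every $R$.

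The effects of laws in $\mathcal M_i$ form a bounded equicontinuous family, which has a finite $\eta$-net in supremum norm consisting of its own members. Let $T_i$ be the net element nearest to our piecewise polynomial estimate. Then $T_i$ is always bounded by $L$ and satisfies (5) with index $\gamma$ at the scales we use. On $\mathcal M_i$, with probability $1-O(n^{-3})$,

$$
\|T_i-\tau\|_\infty\lesssim n^{-\rho^*(\theta_i)}\log n. \tag{12}
$$

From now on we condition on the pilots.

**Step 2: separated pairs.** Take two distinct indices, with triples $\theta,\theta'$ ordered so that $\gamma\le\gamma'$. Denote their pilots by $T,T'$. Put

$$\Delta=T-T',\qquad\lambda=\lambda(\theta,\theta'),\qquad K=(\log n)^2,\qquad\bar\epsilon=n^{-\min\{\rho^*(\theta),\rho^*(\theta')\}}.$$

Call the pair *separated* if there are $\eta\in\{\bar\epsilon,2\bar\epsilon,4\bar\epsilon,\dots\}$ and a union of cells $R$, of volume $\nu$, such that $\Delta$ has constant sign on $R$ and

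$$
K\eta\le|\Delta|\le8K\eta\ \text{ on }R,\qquad\nu\ge\max\{\eta^{d/\gamma},\,n^{-2}\eta^{-\lambda}\}. \tag{13}
$$

**Lemma 4.** *If the pair is not separated, then for all $r\in[1,\infty]$,*

$$\|\Delta\|_r\lesssim(\log n)^3\max\{\bar\epsilon,\ n^{-\chi_r(\theta,\theta')}\}.$$

*Proof.* Let $M=\|\Delta\|_\infty$. We may assume $M\ge4K\bar\epsilon$. Take the grid value $\eta_1$ with $4K\eta_1\le M<8K\eta_1$.

The function $\Delta$ satisfies (5) with index $\gamma$. Apply Lemma 1 to a dyadic cube containing a maximizer of $|\Delta|$, with side a small multiple of $M^{1/\gamma}$. This gives a dyadic cube of volume

$$\nu\ge c(K\eta_1)^{d/\gamma}\ge\eta_1^{d/\gamma}\ge1/n,$$

on which $\Delta$ has constant sign and $K\eta_1\le|\Delta|\le8K\eta_1$. This cube is a union of cells. Since (13) fails, $\eta_1^{d/\gamma}<n^{-2}\eta_1^{-\lambda}$, that is, $\eta_1<n^{-\chi_\infty}$. This proves the case $r=\infty$.

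For a grid value $\eta\le\eta_1$, consider the dyadic cubes of side $2^{j_c}\delta_J$ on which $\sup|\Delta|\in[4K\eta,8K\eta)$. Lemma 1 applies to them because $\delta_J^\gamma\le\bar\epsilon$ and $K\to\infty$. Each therefore contains a cell on which $\Delta$ has constant sign and $K\eta\le|\Delta|\le8K\eta$.

For such $\eta$, the maximum in (13) is $n^{-2}\eta^{-\lambda}$. The selected cells of either sign must have smaller total volume than this. So the cubes have total volume at most $C\min\{1,n^{-2}\eta^{-\lambda}\}$. Summing over the $O(\log n)$ grid values,

$$
\|\Delta\|_r\lesssim K\bar\epsilon+K\log n\,\sup_{\eta\le n^{-\chi_\infty}}\eta\min\{1,n^{-2}\eta^{-\lambda}\}^{1/r}.
$$

The function in the supremum increases up to $\eta=n^{-2/\lambda}$, and is a constant times a power of $\eta$ afterwards. The supremum is thus $\max\{n^{-2/\lambda},n^{-\chi_r}\}$. Finally, (4) gives $2/\lambda\ge\rho^*(\theta')$, so $n^{-2/\lambda}\le\bar\epsilon$. ∎

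**Step 3: testing a separated pair.** Fix $(\eta,R)$ satisfying (13). Since $K\eta\le2L$, condition (8) holds for $\theta$. Define $\delta_*$ and $j_0$ as in Section A.3, and put

$$\bar\delta=\eta^{1/(s_-+s_+)},\qquad\mathcal J=\{j:\bar\delta<\delta_j\le\delta_*\}.$$

Then $|\mathcal J|\lesssim\log n$.

The two terms defining $\lambda$, together with $n^2\nu\eta^\lambda\ge1$, give

$$
\delta_*^{\tilde s+s_+}\le\eta,\qquad\sigma(\bar\delta)\le\bar\delta^{2s_-}. \tag{14}
$$

The function $\delta^{s_+}\sigma(\delta)^{1/2}$ is monotone in $\delta$. At $\bar\delta$ it is at most $\eta$, by (14). At $\delta_*$ it equals $\delta_*^{s_+}\eta^{1/2}$, which is at most $\eta$ because $\tilde s\le s_+$. Therefore

$$
\delta_j^{s_+}\{\delta_j^{\tilde s}+\sigma(\delta_j)^{1/2}\}\le2\eta\qquad(j\in\mathcal J). \tag{15}
$$

Let $V=Y-WT(X)$. Set $U=V$ if $\alpha'\le\beta'$, and $U=W$ otherwise. Using the second half of the sample and a large constant $C_1$, check whether

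$$
|\hat\Gamma_{j_0}(W,V)|\le C_1\eta\log n, \tag{16}
$$

$$
\hat E_j(U)\le C_1\{\delta_j^{2\tilde s}+\sigma(\delta_j)\log n\}\quad\text{for all }j\in\mathcal J. \tag{17}
$$

If both hold, eliminate $\theta'$. Otherwise eliminate $\theta$.

**Lemma 5.** *Suppose the true law lies in the model of one member of the pair, and that member's pilot satisfies (12). On the events of Lemma 3, that member is not eliminated.*

*Proof.* We have

$$v:=\mathbb E[V\mid X]=\mu_0+\pi(\tau-T),\qquad\mathrm{Cov}(W,V\mid X)=\pi(1-\pi)(\tau-T).$$

Since $\gamma\le\gamma'$, the density approximation error is $O(\eta)$ under either model. By (9), the estimation errors in (16) and (17) are $O(\eta\log n)$ and $O(\sigma(\delta_j)\log n)$.

*The member is $\theta$.* Here $\|\tau-T\|_\infty\lesssim\min\{1,\eta\log n\}$. By (6), (7) and (9), $|\Gamma_{j_0}(W,V)|\lesssim\eta\log n$. This gives (16) for large $C_1$.

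If $\mathcal J$ is nonempty, then $\bar\delta<\delta_*$, and (14) forces $\tilde s>s_-$. By the definition of clipping, the tested nuisance function then has smoothness at least $\tilde s$ under $\theta$. Hence, for $j\in\mathcal J$,

$$E_j(U)\lesssim\delta_j^{2\tilde s}+\|\tau-T\|_\infty^2\lesssim\delta_j^{2\tilde s}+\sigma(\delta_j)\log n.$$

This gives (17) for large $C_1$, which we now fix.

*The member is $\theta'$.* By (12) and (13), $\tau-T$ has constant sign on $R$, and $K\eta/2\le|\tau-T|\le9K\eta$ there. Suppose (17) holds. We show that (16) fails.

Let $g_-$ be the tested nuisance function, namely $\mu_0$ if $U=V$ and $\pi$ if $U=W$. Let $g_+$ be the other one. By (17), Lemma 3, the bound $\|v-\mu_0\|_R\le9K\eta$ and (6), for $j\in\mathcal J$,

$$
\|D_j(\bar fg_-)\|_R\lesssim\delta_j^{\tilde s}+\{\sigma(\delta_j)\log n\}^{1/2}+K\eta,\qquad\|D_j(\bar fg_+)\|_R\lesssim\delta_j^{s_+}.
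$$

Put $j_1=j_0+|\mathcal J|$, so that $\delta_{j_1}\le\bar\delta$. Use the orthogonal decomposition $\Pi_{j_0}^\perp=\sum_{j\in\mathcal J}D_j+\Pi_{j_1}^\perp$, the Cauchy–Schwarz inequality, (15) and (6). They give

$$
\big|\langle\Pi_{j_0}^\perp(\bar f\pi),\Pi_{j_0}^\perp(\bar f\mu_0)\rangle\big|\lesssim\eta(\log n)^{3/2}+K\eta\,\delta_J^{s_+}\log n+\bar\delta^{s_-+s_+}=o(K\eta).
$$

Replacing $\mu_0$ by $v$ changes this inner product by $O(\delta_J^{\beta'}K\eta)=o(K\eta)$. The covariance term in (7), on the other hand, satisfies

$$|\langle\bar f^2,\pi(1-\pi)(\tau-T)\rangle|\ge cK\eta.$$

Thus $|\hat\Gamma_{j_0}(W,V)|\ge cK\eta/2>C_1\eta\log n$, and $\theta$ is eliminated. ∎

**Step 4: selection.** Run the test for every separated pair. Among the indices never eliminated, choose $\hat\imath$ with the largest $\rho(\theta_i)$ and return $T_{\hat\imath}$. Return zero if no index survives.

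Let the true law lie in $\mathcal M_k$. With probability at least $1-n^{-2}$, (12) holds for $k$ and Lemma 5 applies to every test involving $k$. Then $k$ survives, so $\rho(\theta_{\hat\imath})\ge\rho(\theta_k)$.

If $\hat\imath\ne k$, the two indices are not separated, since a test would have eliminated one of them. Lemma 4 and condition (3) give

$$
\|T_{\hat\imath}-T_k\|_r\lesssim(\log n)^3n^{-\min\{\rho(\theta_{\hat\imath}),\rho(\theta_k)\}}=(\log n)^3n^{-\rho(\theta_k)}.
$$

By (12), the same bound holds for $\|T_{\hat\imath}-\tau\|_r$. On the exceptional event the error is at most $2L$. Squaring and taking expectations proves the risk bound. Pointwise loss is covered by $r=\infty$. ∎

### B.4 Proof of Corollary 1

For $u\ge0$, put

$$\Phi_S(u)=\frac{2(1+u/r)}{2+d/S+u}.$$

By (4), $\chi_r(\theta,\theta')\ge\Phi_{S'}(d/\gamma)$, with equality if $\tilde s=s_-$. For $0<t<1/2$, rearranging gives

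$$
\Phi_S(1/t-2)\ge t\iff t\le t_r(S). \tag{18}
$$

The defining quadratic also shows that $t_r(S)\ge\min\{S/d,1/2\}$. So the stated profile $\rho$ equals $\rho_0(\gamma)$ whenever $S\ge d\rho_0(\gamma)$.

*Attainability.* Let $t=\min\{\rho(\theta),\rho(\theta')\}$. Since $t\le\rho_0(\gamma)$, we have $d/\gamma\in[0,1/t-2]$. The function $\Phi_{S'}$ is monotone. It is at least $t$ at the left endpoint, because $\Phi_{S'}(0)\ge\rho^*(\theta')$, and at the right endpoint, by (18). Hence $\chi_r(\theta,\theta')\ge t$, and Theorem 2 applies.

*Maximality.* Let $\tilde\rho$ be an attainable profile with the oracle property. Then $\tilde\rho\le\rho^*$. Suppose that $t_r(S')<t<\tilde\rho(\theta')$ for some $\theta'$ and $t$.

Define $\gamma$ by $\rho_0(\gamma)=t$. Since $S'/d<t<\rho_0(\gamma')$, we have $S'<\gamma<\gamma'$. Take $\theta=(\alpha',\gamma,\gamma)$ if $\alpha'\le\beta'$, and $\theta=(\gamma,\beta',\gamma)$ otherwise.

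Then $\theta\in\Theta_0$ and $\tilde s=s_-$. Also $S\ge\gamma\ge d\rho_0(\gamma)$, so $\tilde\rho(\theta)=t$. Condition (3) now requires $t\le\Phi_{S'}(1/t-2)$, which contradicts (18). ∎
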